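# Is the Pure-Alpha Portfolio Pure? Arbitrage with Latent Factors in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressed-PCA produces a "pure-alpha" portfolio that is uncorrelated with the estimated factors in sample. We ask whether this portfolio, or any other, can earn alpha without factor risk out of sample. There are $N$ assets, a fixed number $T$ of periods, and a known number $K$ of strong factors. Alphas and betas are exactly linear in $p$ basis functions, where $p\to\infty$ and $p^2=o(N)$. Without mispricing, the out-of-sample correlation between the pure-alpha portfolio and the factor tangency portfolio tends to one, provided that the errors are serially uncorrelated and of stable size and the average factor return is nonzero. With mispricing coefficients $a$, and $x=N\|a\|^2$, we find the maximin order of the Sharpe ratio over all strategies. The result covers unknown weak cross-sectional dependence, every prescribed pattern of zero serial correlations, and almost every factor path. Up to a bounded term, the order is $x/\sqrt{x+p}$ if an explicit linear system is solvable, and $x/\sqrt{x+p^2}$ otherwise. With serially uncorrelated errors, the first case occurs exactly when $(T-K)^2>T+K$ or $(K,T)=(1,3)$. With unrestricted serial correlation it never occurs.

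## 1 Introduction

Arbitrage pricing rests on a trade. If factor exposures do not explain expected returns, an investor can buy the unexplained part, hedge the factors, and diversify the remaining risk (Ross, 1976). When the factors are latent, the position and its hedge must be estimated from the same returns. Chen, Roussanov and Wang (2021), henceforth CRW, do this by applying principal components to Fama–MacBeth managed portfolios. They obtain a pure-alpha portfolio and a mean-variance efficient (MVE) factor portfolio, and they read the first as mispricing and the second as compensation for risk. Their theory allows the number of periods to stay fixed.

We study their model without sieve approximation error:
$$
y_{it}=\phi(z_{it})'(a+Bf_t)+\varepsilon_{it},\qquad B'B=I_K,\quad a'B=0. \tag{1}
$$
Here $y_{it}$ is the excess return of asset $i\le N$, $\phi(z_{it})$ contains $p$ functions of its characteristics, and $f_t$ contains a known number $K\ge1$ of strong latent factors. The investor observes periods $1,\dots,T$ and trades in period $T+1$, whose shocks are independent of the sample. We let $p\to\infty$ with $p^2=o(N)$ and $pT=o(N)$, as CRW's conditions for inference imply.

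CRW show that the return on the pure-alpha portfolio converges to $\|a\|^2$. This does not describe the risk that remains once the portfolio is levered, and hence does not determine its Sharpe ratio when alphas are small. Is that risk idiosyncratic? If it is not, can a better hedge be found? We give three results.

First, the remaining risk can be almost entirely factor risk. Suppose that $a=0$, the errors are serially uncorrelated and of stable size, and the average factor return is nonzero. If $p/T\to\infty$, and in particular if $T$ is fixed, the pure-alpha return is asymptotically a positive multiple of the MVE factor return. The two have correlation zero in sample and correlation tending to one out of sample, although the loadings are consistently estimated.

Second, for fixed $T$ we determine the best order of the Sharpe ratio that any strategy can guarantee. The errors have unknown weak cross-sectional dependence, and a known graph lists the pairs of dates at which they may be correlated. Put $x=N\|a\|^2$. For almost every factor path, and up to a bounded term, the answer is one of
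$$
s_1=\frac{x}{\sqrt{x+p}},\qquad s_2=\frac{x}{\sqrt{x+p^2}}. \tag{2}
$$
A linear system decides which. A corrected portfolio attains $s_1$ in the first case, and CRW's portfolio is rate optimal in the second. An investor who knows $B$ always attains $s_1$. Thus having to estimate the betas can raise the mispricing needed for asymptotic arbitrage from $x\gg\sqrt p$ to $x\gg p$.

Third, we solve the criterion for serially uncorrelated errors. For almost every factor path, $s_1$ is attainable if and only if $(T-K)^2>T+K$ or $(K,T)=(1,3)$.

The paper is related to three literatures. Kim, Korajczyk and Neuhierl (2021) and CRW construct arbitrage portfolios in short panels and justify them by consistency. Da, Nagel and Xiu (2024) derive the feasible Sharpe ratio when alphas must be learned and factor exposures are known. The rate $s_1$ is the counterpart of their limit in (1), and we follow them in bounding a strategy through the posterior mean of alpha. The rate $s_2$ reflects a different obstacle, that of learning the hedge. Kan and Wang (2024) study estimated alpha portfolios with observed benchmarks.

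A second literature documents out-of-sample biases of principal components. Lee, Zou and Wright (2010) show that predicted scores shrink. Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) correct the factor exposure left when a deterministic vector is projected off inconsistent sample eigenvectors. In our problem the eigenvectors are consistent, and the exposure arises because the projected vector shares their estimation error.

Finally, the role of the $T\times T$ error covariance in short panels is known from Bai (2003) and Fortin, Gagliardini and Scaillet (2023). The inequality $(T-K)^2>T+K$ is the strict form of Ledermann's (1937) bound in factor analysis; see Bekker and ten Berge (1997). To our knowledge, the dichotomy (2) and the role of this bound as a limit on all trading strategies are new.

Section 2 constructs the portfolios, Section 3 explains the mechanism, and Section 4 states the theorems. Section 5 concludes. Assumptions are in Appendix A and proofs in Appendix B.

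## 2 Trading Strategies

We condition on the characteristics. Write $\mathbf 1$ for the $T$-vector of ones, $M_T=I-\mathbf 1\mathbf 1'/T$, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Regressed-PCA Portfolios

Let $\Phi_t$ have rows $\phi(z_{it})'$, and let $Y_t$ collect the returns. The managed portfolio returns are
$$
\tilde Y_t=(\Phi_t'\Phi_t)^{-1}\Phi_t'Y_t=a+Bf_t+e_t .
$$
Stacking periods $1,\dots,T$ gives $\tilde Y=a\mathbf 1'+BF'+E$. A central object is the $T\times T$ matrix
$$
\Gamma=\mathbb E[E'E].
$$

Regressed-PCA takes $\hat B$ to be the $K$ leading orthonormal eigenvectors of $\tilde YM_T\tilde Y'$. It sets $\hat F=\tilde Y'\hat B$ and $\hat a=(I-\hat B\hat B')\tilde Y\mathbf 1/T$. With $\hat\mu=\hat F'\mathbf 1/T$ and $\hat\Sigma=\hat F'M_T\hat F/T$, CRW's two strategies earn, up to scale,
$$
R_\alpha=\hat a'\tilde Y_{T+1},\qquad R_\beta=\hat\mu'\hat\Sigma^{-1}\hat B'\tilde Y_{T+1}.
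$$

Let $\bar f=F'\mathbf 1/T$ and $\Sigma_F=F'M_TF/T$. The slope and intercept weights of a time-series regression on $(\mathbf 1,F)$ are
$$
V=M_TF(F'M_TF)^{-1},\qquad u_0=\mathbf 1/T-V\bar f.
$$
They satisfy
$$
\mathbf 1'V=0,\quad F'V=I,\quad \mathbf 1'u_0=1,\quad F'u_0=0,\quad V'u_0=-\Sigma_F^{-1}\bar f/T. \tag{3}
$$
Define $\hat V$ and $\hat u_0$ in the same way from $\hat F$. The eigenvector equation gives $\hat B=\tilde Y\hat V$ and $\hat a=\tilde Y\hat u_0$.

A *strategy* is any vector $\omega\in\mathbb R^N$ of asset holdings chosen, possibly at random, from the sample and $\Phi_{T+1}$. Put $w=\Phi_{T+1}'\omega$. Let $f_{T+1}$ have mean $\lambda$ and covariance $\Sigma$, and let $\varepsilon_{T+1}$ have covariance $\Psi_+$. The Sharpe ratio given the investor's information is
$$
S=\frac{w'a+w'B\lambda}{(w'B\Sigma B'w+\omega'\Psi_+\omega)^{1/2}}, \tag{4}
$$
with $S=0$ if $\omega=0$. By "the portfolio $w$" we mean $\omega=\Phi_{T+1}(\Phi_{T+1}'\Phi_{T+1})^{-1}w$, which earns $w'\tilde Y_{T+1}$.

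### 2.2 Corrected Portfolios

Both of our corrections have the form
$$
\hat w=\tilde Y\hat u+\hat B\hat h,\qquad \mathbf 1'\hat u=1,\quad \hat F'\hat u=0, \tag{5}
$$
where $\hat h$ estimates $\hat V'\Gamma\hat u$.

*Errors uncorrelated across assets.* Let $k_{it}=(\Phi_t'\Phi_t)^{-1}\phi(z_{it})$, and let $\hat\varepsilon_{it}$ be the cross-sectional regression residuals. Clustering by asset, as in Arellano (1987), we set
$$
\hat\Gamma_{ts}=\sum_i k_{it}'k_{is}\hat\varepsilon_{it}\hat\varepsilon_{is},\qquad \hat u=\hat u_0,\qquad \hat h=\hat V'\hat\Gamma\hat u_0. \tag{6}
$$

*Unknown cross-sectional dependence.* Let $G$ be a graph on $\{1,\dots,T\}$. The errors *follow* $G$ if $\operatorname{Cov}(\varepsilon_t,\varepsilon_s)=0$ whenever $t\ne s$ are not adjacent. Let $\mathcal L$ be the span of $\mathbf 1\mathbf 1'$ and the symmetric matrices that vanish at all such pairs. With $M_F=I-F(F'F)^{-1}F'$, define
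$$
\mathcal N(F)=\{\Omega\in\mathcal L:\ M_F\Omega M_F=0\}.
$$
Call $F$ *hedgeable* if some $u\in\mathbb R^T$ satisfies
$$
\mathbf 1'u=1,\qquad F'u=0,\qquad \Omega u=0\ \text{ for all }\Omega\in\mathcal N(F). \tag{7}
$$
By Lemma B.3, this is equivalent to solvability of the following linear system in $u$ and symmetric matrices $W_1,\dots,W_K$, where $V_k$ is column $k$ of $V$:
$$
\mathbf 1'u=1,\quad F'u=0,\quad W_kF=0,\quad \operatorname{tr}(W_k\Omega)=V_k'\Omega u\quad(\Omega\in\mathcal L,\ k\le K). \tag{8}
$$

Among the $F$ for which $(\mathbf 1,F)$ has full column rank, let $\mathcal F_0$ consist of those at which both the coefficient matrix and the augmented matrix of (8) have maximal rank. Lemma B.3 shows that $\mathcal F_0$ is open with null complement, and that either all of its elements are hedgeable or none is. In the first case we call the pair $(G,K)$ hedgeable.

To construct the portfolio, take the minimum-norm solution $(\hat u,\hat W_1,\dots,\hat W_K)$ of (8) at $\hat F$ and put
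$$
\hat h_k=\operatorname{tr}(\hat W_k\tilde Y'\tilde Y). \tag{9}
$$
Set $\hat w=0$ if there is no solution. This is a quadratic estimator of variance components in the spirit of Rao (1970), with $\hat u$ chosen so that the required component is estimable.

## 3 Asset Pricing Interpretation

In a time-series regression on a factor with positive mean, the errors in the intercept and the slope are negatively correlated. A portfolio whose alpha is overestimated therefore tends to have an underestimated beta. The pure-alpha strategy buys such portfolios and hedges them too little.

Each of the $p$ managed portfolios contributes an exposure of order $1/(NT)$, and the contributions share a sign. When $a=0$, the total exposure is of order $p/(NT)$, while the idiosyncratic standard deviation is of order $\sqrt{p/T}/N$. Their ratio is $\sqrt{p/T}$, so adding assets does not help. When $\hat\Gamma=T\eta I$, the corrected portfolio (6) earns $R_\alpha-\eta R_\beta$. The correction is then a short position in the MVE factor portfolio.

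The size of that position depends on $\Gamma$. Under unknown cross-sectional dependence, the asset-level residuals do not reveal $\Gamma$. The managed portfolios reveal $\|a\|^2\mathbf 1\mathbf 1'+\Gamma$ with enough precision only after the factors have been projected out. The space $\mathcal N(F)$ consists of the directions lost in this projection. Condition (7) asks for one combination of dates that keeps alpha, cancels the factors, and is unaffected by those directions. It can hold even when $\Gamma$ is not identified.

## 4 Econometric Analysis

### 4.1 Out-of-Sample Factor Exposure

Let $\rho^2=\|a\|^2+p/(NT)$ and $\theta^2=\lambda'\Sigma^{-1}\lambda$.

**Theorem 4.1.** *Let Assumptions A.1–A.4 hold, with $T$ fixed or growing.*

*(i) The pure-alpha portfolio satisfies*
$$
B'\hat a=-V'\Gamma u_0+O_p\big(\rho/\sqrt{NT}\big)+o_p\big(\rho/\sqrt N\big),
$$
$$
a'\hat a=\|a\|^2+O_p\big(\|a\|/\sqrt N\big),\qquad \|\hat a\|^2=(1+o_p(1))\big(\|a\|^2+u_0'\Gamma u_0\big).
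$$

*(ii) Suppose that $a=0$, $p/T\to\infty$, and, for some scalars $\eta=\eta_N>0$,*
$$
\|\Gamma/(T\eta)-I\|\to0,\qquad \liminf\|\bar f\|>0. \tag{10}
$$
*Then $R_\alpha/\eta-R_\beta\to_p0$, and the correlation of $R_\alpha$ and $R_\beta$ given the sample tends to one in probability.*

*(iii) Suppose that $a=0$, $p/T\to\gamma\in(0,\infty)$, $\bar f\to\lambda$ and $\Sigma_F\to\Sigma$. Suppose also that all errors are uncorrelated with common variance $\sigma^2$, and that $\max_{t\le T+1}\|\Phi_t'\Phi_t/N-I\|\to0$. Then the Sharpe ratio of $\hat a$ converges in probability to*
$$
\frac{\theta^2}{\sqrt{\theta^2+(1+\theta^2)/\gamma}}.
$$

The first condition in (10) holds when the errors are serially uncorrelated and $\mathbb E\|e_t\|^2$ is asymptotically the same in every period. Part (iii) shows that a positive out-of-sample Sharpe ratio for the pure-alpha portfolio does not by itself establish mispricing.

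The effect is limited in size, since $S\le\theta$ for every strategy when $a=0$. It cannot account for a pure-alpha Sharpe ratio above the maximal Sharpe ratio of the factors. Moreover, if $p=O(T)$ and $x\to\infty$, part (i) gives a Sharpe ratio of order $\sqrt x$, which is the best possible order even with known parameters. We therefore turn to short panels.

### 4.2 Attainable Sharpe Ratios

From now on $T$ is fixed. A strategy *attains* the rate $s$ if $P(S>0)\to1$ and $s/S=O_p(1)$ along every admissible sequence of models for which $s\to\infty$.

**Theorem 4.2.** *Let Assumptions A.1–A.4 hold with $T$ fixed, and let $s_1,s_2$ be as in (2).*

*(i) The infeasible portfolio $(I-BB')\tilde Y\mathbf 1/T$ attains $s_1$. The pure-alpha portfolio attains $s_2$, and under (10) its Sharpe ratio is $O_p(1+s_2)$.*

*(ii) Suppose that $\operatorname{Cov}(\varepsilon_{it},\varepsilon_{js})=0$ for $i\ne j$ and $\max_{i,t}\|\phi(z_{it})\|^2=O(p)$. Then the portfolio defined by (5) and (6) attains $s_1$.*

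*(iii) Suppose that the errors follow $G$, that $(G,K)$ is hedgeable, and that $F$ stays in a compact subset of $\mathcal F_0$. Then the portfolio defined by (5) and (9) attains $s_1$.*

For the converse, fix $G$, $\lambda$, $\Sigma$, $\epsilon\in(0,1)$, and a matrix $F$ such that $(\mathbf 1,F)$ has full column rank. Let $r=r_N>0$ be bounded. Let $\Theta_N$ be the set of models (1) satisfying Assumption A.4 with $\Psi_+=I$ in which

- the factor matrix is within $\epsilon$ of $F$, and $\big|\|a\|/r-1\big|\le\epsilon$;
- the sample errors are centered Gaussian and follow $G$, and their joint covariance $\Psi$ satisfies $\|\Psi-I\|\le\epsilon$.

**Theorem 4.3.** *Let Assumption A.1 hold with $T$ fixed, and evaluate (2) at $x=Nr^2$. Then*
$$
\lim_{y\to\infty}\ \limsup_{N\to\infty}\ \sup_{\text{strategies}}\ \inf_{\Theta_N}\ P\{S>y(1+s)\}=0
$$
*in each of the following cases:*

*(i) $s=s_1$, even if $\Theta_N$ is restricted to $\Psi=I$;*

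*(ii) $s=s_2$, provided that $F$ is not hedgeable.*

For $F\in\mathcal F_0$ and small $\epsilon$, the two theorems give matching orders on $\Theta_N$. A diverging Sharpe ratio can be guaranteed if and only if
$$
Nr^2/\sqrt p\to\infty\ \text{ when $(G,K)$ is hedgeable},\qquad Nr^2/p\to\infty\ \text{ when it is not}.
$$
The strategies in Theorem 4.3 may trade individual assets and may use $F$, $r$, $\lambda$ and $\Sigma$. An arbitrarily small fixed amount of uncertainty about $\Psi$ is enough for part (ii). For $\|a\|$ bounded away from zero, both rates are of order $\sqrt N$, in agreement with CRW.

### 4.3 The Required Number of Periods

**Theorem 4.4.** *Let $K\ge1$ and $T\ge K+1$.*

*(i) If $G$ has no edges, then $(G,K)$ is hedgeable if and only if*
$$
(T-K)^2>T+K\qquad\text{or}\qquad(K,T)=(1,3).
$$

*(ii) If $G$ is complete, then $(G,K)$ is not hedgeable.*

*(iii) If there are two disjoint sets of $K+1$ dates with no edge between them, then $(G,K)$ is hedgeable. In particular, $T\ge2K+2+l$ suffices when errors more than $l$ periods apart are uncorrelated.*

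For serially uncorrelated errors, part (i) gives the following minimum panel lengths.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| Minimum $T$ | 3 | 5 | 7 | 8 | 9 | 11 | 12 | 13 | 14 | 16 |

By comparison, consistency of regressed-PCA needs only $K+1$ periods, as does Theorem 4.2(ii). The case $(1,3)$ is exceptional because $\mathcal N(F)\ne\{0\}$ there, yet one portfolio can still be hedged. At the other points of Ledermann's boundary, such as $(3,6)$ and $(6,10)$, none can.

## 5 Conclusion

In-sample orthogonality does not make the pure-alpha portfolio factor neutral. In a short panel without mispricing, and under (10), it is asymptotically the MVE factor portfolio. Its exposure can be reduced to the order of its idiosyncratic risk when the errors are uncorrelated across assets, or when their serial pattern is hedgeable. For the other patterns, under unknown cross-sectional dependence, no strategy can guarantee a better rate. We have assumed an exact sieve, a known number of strong factors, and $p^2=o(N)$, and we have not determined the constants in the optimal rates.

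## Appendix A: Assumptions

A sequence of matrices is *well conditioned* if its singular values are bounded and bounded away from zero. Limits are taken as $N\to\infty$ with $K$ fixed.

**Assumption A.1 (Basis functions).** The matrices $\Phi_t$ are nonrandom, and $\Phi_t'\Phi_t/N$ is well conditioned uniformly in $t\le T+1$. Also $p\to\infty$, $p^2=o(N)$ and $pT=o(N)$.

**Assumption A.2 (Intercept and factors).** The norm $\|a\|$ is bounded, $F$ is nonrandom, and $(\mathbf 1,F)'(\mathbf 1,F)/T$ is well conditioned.

**Assumption A.3 (Errors).** We have $(\varepsilon_1',\dots,\varepsilon_T')'=L\zeta$ for a nonrandom matrix $L$. The entries of $\zeta$ are independent, with mean zero, variance one and uniformly bounded fourth moments. The covariance $\Psi=LL'$ is well conditioned.

This is a spectral form of weak dependence across assets and dates.

**Assumption A.4 (Trading period).** The pair $(f_{T+1},\varepsilon_{T+1})$ is independent of the sample and of any randomization. The mean $\lambda$ and the positive definite covariance $\Sigma$ of $f_{T+1}$ are fixed. The error $\varepsilon_{T+1}$ has mean zero, is uncorrelated with $f_{T+1}$, and has a well-conditioned covariance $\Psi_+$.

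## Appendix B: Proofs of Theoretical Results

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the strategy. In B.1 and B.2, put
$$
P_\perp=I-BB',\quad X=P_\perp\tilde Y=a\mathbf 1'+P_\perp E,\quad H=B'\hat B,\quad \delta=\sqrt{p/N},\quad \nu=\rho/\sqrt N .
$$
Assumption A.1 gives $\delta^2=o(\rho)$ and $\delta^2=o(N^{-1/2})$. Hence $\delta^4=o(\nu)$.

Since $\|w\|\le C\sqrt N\|\omega\|$, the denominator of (4) is at least
$$
c\big(\|B'w\|+\|w\|/\sqrt N\big). \tag{B.1}
$$
For the portfolio $w$, it is also at most a constant multiple of (B.1).

### B.1 Proof of Theorem 4.1

(i) Let $b=B'\hat a$. Apply (B.2) below with $u=\hat u_0$ and multiply by $H$:
$$
HH'b=-(P_\perp E\hat VH')'(a+P_\perp E\hat u_0).
$$
By Lemma B.2, $E\hat VH'=EV+O_p(\delta^2)$ and $E\hat u_0=Eu_0+O_p(\delta^2)$. Since $\|V\|$ and $\|u_0\|$ are of order $T^{-1/2}$, Lemma B.1 gives $\|EV\|+\|Eu_0\|=O_p(\delta/\sqrt T)=O_p(\rho)$. Therefore $b=O_p(\delta\rho)$. Using $HH'=I+O_p(\delta^2)$, we obtain
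$$
b=-V'E'a-V'E'Eu_0+V'E'BB'Eu_0+O_p(\delta^2\rho).
$$
By Lemma B.1, the first three terms are respectively
$$
O_p\big(\|a\|/\sqrt{NT}\big),\qquad -V'\Gamma u_0+O_p\big(\sqrt p/(NT)\big),\qquad O_p\big(1/(NT)\big).
$$
As $\delta^2\rho=o(\nu)$, the first claim follows.

Next,
$$
\hat a=Bb+a+P_\perp Eu_0+O_p(\delta^2).
$$
Multiplying by $a'$ gives the second claim. Lemma B.1 also gives
$$
\|a+P_\perp Eu_0\|^2=\|a\|^2+u_0'\Gamma u_0+O_p\big(\rho/\sqrt{NT}\big).
$$
The leading term is of order $\rho^2$, and $\rho/\sqrt{NT}\le\rho^2/\sqrt p$. Since $\|b\|+\delta^2=o_p(\rho)$, the third claim follows.

(ii) Lemma B.1 and (10) imply $\eta\asymp p/(NT)$. Thus $\nu\asymp\eta\sqrt{T/p}=o(\eta)$. By (3) and (10),
$$
-V'\Gamma u_0=\eta\Sigma_F^{-1}\bar f+o(\eta).
$$
By part (i), the portfolio $\hat a/\eta$ has factor exposure $\Sigma_F^{-1}\bar f+o_p(1)$ and idiosyncratic standard deviation $O_p(\nu/\eta)=o_p(1)$.

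The MVE portfolio is $\hat B\hat\Sigma^{-1}\hat\mu=-T\hat B\hat V'\hat u_0$. By Lemma B.2, its exposure is
$$
-TH\hat V'\hat u_0=\Sigma_F^{-1}\bar f+O_p(\delta),
$$
and its idiosyncratic standard deviation is $O_p(N^{-1/2})$. Hence both $R_\alpha/\eta$ and $R_\beta$ are within $o_p(1)$ of $\bar f'\Sigma_F^{-1}f_{T+1}$ in conditional $L^2$. The variance of this variable is bounded and bounded away from zero. Both claims follow.

(iii) Now $T\to\infty$, the first condition in (10) holds with $\eta=\sigma^2p/(NT)$, and $\nu\asymp\eta$. Part (i) gives $b/\eta\to_p\Sigma^{-1}\lambda$. Since $T\|u_0\|^2=1+\bar f'\Sigma_F^{-1}\bar f$, it also gives $\|\hat a\|^2/\eta\to_p1+\theta^2$. The conditional mean, factor variance and idiosyncratic variance of $R_\alpha/\eta$ thus converge to $\theta^2$, $\theta^2$ and $(1+\theta^2)/\gamma$. ∎

#### B.1.1 Technical Lemmas

**Lemma B.1.** *Under Assumptions A.1 and A.3, all eigenvalues of $\Gamma$ are of order $p/N$. For nonrandom $g\in\mathbb R^p$ and $v_1,v_2\in\mathbb R^T$,*
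$$
\mathbb E(g'Ev_1)^2\le \frac{C\|g\|^2\|v_1\|^2}{N},\qquad \operatorname{Var}(v_1'E'Ev_2)\le\frac{Cp\|v_1\|^2\|v_2\|^2}{N^2}.
$$

*Proof.* We have $\operatorname{vec}E=L_1\zeta$, where all eigenvalues of $L_1L_1'$ are of order $1/N$. Hence $\mathbb E(g'Ev_1)^2\asymp\|g\|^2\|v_1\|^2/N$. Summing over an orthonormal basis of vectors $g$ gives the claim about $\Gamma$. For any square matrix $A$,
$$
\operatorname{Var}(\zeta'A\zeta)=\sum_iA_{ii}^2\operatorname{Var}(\zeta_i^2)+\sum_{i<j}(A_{ij}+A_{ji})^2\le C\|A\|_F^2 .
$$
Apply this with $A=L_1'(v_1v_2'\otimes I_p)L_1$. ∎

**Lemma B.2.** *Under Assumptions A.1–A.3, $\|E\|$ and $\|\hat F-FH\|$ are $O_p(\sqrt T\delta)$, both $H'H$ and $HH'$ equal $I+O_p(\delta^2)$, and*
$$
\|\hat u_0-u_0\|+\|\hat VH'-V\|=O_p(\delta/\sqrt T).
$$
*Moreover, whenever $\hat V$ is defined, every $u$ with $\hat F'u=0$ satisfies*
$$
H'B'\tilde Yu=-\hat V'X'Xu. \tag{B.2}
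$$

*Proof.* The bound on $E$ follows from $\mathbb E\|E\|_F^2=\operatorname{tr}\Gamma$. By Weyl's inequality, the $K$th singular value of $\tilde YM_T=BF'M_T+EM_T$ exceeds $c\sqrt T$ with probability tending to one. Thus $\|\hat V\|=O_p(T^{-1/2})$. Since $\hat B=\tilde Y\hat V$ and $\mathbf 1'\hat V=0$,
$$
P_\perp\hat B=X\hat V=P_\perp E\hat V=O_p(\delta).
$$
It follows that $H'H=I-\hat B'P_\perp\hat B=I+O_p(\delta^2)$, and $HH'$ has the same eigenvalues. Also
$$
\hat F-FH=\mathbf 1a'P_\perp\hat B+E'\hat B=O_p(\sqrt T\delta).
$$

The map $Z\mapsto Z(Z'Z)^{-1}$ sends $(\mathbf 1,F)$ to $(u_0,V)$ and sends $(\mathbf 1,\hat FH^{-1})$ to $(\hat u_0,\hat VH')$. It is Lipschitz in operator norm on well-conditioned matrices, with a constant independent of the dimension. Applying it after division by $\sqrt T$ gives the bound on the weights. Finally,
$$
0=\hat F'u=\hat B'(BB'+P_\perp)\tilde Yu=H'B'\tilde Yu+\hat V'X'Xu. \qquad ∎
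$$

### B.2 Proof of Theorem 4.2

For fixed $T$, $N\nu\asymp\sqrt{x+p}$ and $N(\nu+\delta^2)\asymp\sqrt{x+p^2}$. Suppose that a portfolio satisfies
$$
a'w=\|a\|^2+O_p(\nu),\qquad \|w\|=O_p(\rho),\qquad B'w=O_p(\nu). \tag{B.3}
$$
After multiplication by $N$, the numerator of (4) is $x+O_p(\sqrt{x+p})$ and the denominator is $O_p(\sqrt{x+p})$. The portfolio therefore attains $s_1$. If the last bound in (B.3) is replaced by $O_p(\nu+\delta^2)$, the same argument shows that it attains $s_2$.

(i) The infeasible portfolio equals $a+P_\perp E\mathbf 1/T$ and satisfies (B.3) by Lemma B.1. Theorem 4.1(i) shows that $\hat a$ attains $s_2$.

Under (10), $\|V'\Gamma u_0\|\ge c\delta^2$, so $c\delta^2\le\|B'\hat a\|+O_p(\nu)$. Also $\|\hat a\|/\sqrt N\ge c\nu$ with probability tending to one. Hence
$$
\nu+\delta^2=O_p(1)\big(\|B'\hat a\|+\|\hat a\|/\sqrt N\big).
$$
By (B.1), $|S|\le\theta+O_p(1)\,|a'\hat a|/(\nu+\delta^2)=O_p(1+s_2)$.

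For (ii) and (iii), we first show that it suffices to prove
$$
\hat u=O_p(1),\qquad \hat h=\hat V'\Gamma\hat u+O_p(\nu). \tag{B.4}
$$
Let $\Omega_*=\|a\|^2\mathbf 1\mathbf 1'+\Gamma$. By Lemma B.1,
$$
X'X-\Omega_*=\mathbf 1a'E+E'a\mathbf 1'+(E'E-\Gamma)-E'BB'E=O_p(\nu). \tag{B.5}
$$
Since $\hat V'\Omega_*=\hat V'\Gamma=O_p(\delta^2)$, equations (B.2), (B.4) and (B.5) give
$$
H'B'\hat w=-\hat V'\Gamma\hat u+H'H\hat h+O_p(\nu)=O_p(\nu+\delta^4)=O_p(\nu).
$$
Furthermore, $P_\perp\hat w=a+P_\perp E(\hat u+\hat V\hat h)$. Here $\|a'E\|=O_p(\nu)$ and $\|E\|=O_p(\rho)$, because $T$ is fixed. Thus (B.4) implies (B.3).

(ii) Let $\Pi_t$ be the orthogonal projection onto the columns of $\Phi_t$. Fix $t,s$ and let $D=\operatorname{diag}_i(k_{it}'k_{is})$, so that $\|D\|\le Cp/N^2$. Because the errors are uncorrelated across assets, $\Gamma_{ts}=\mathbb E[\varepsilon_t'D\varepsilon_s]$. On the other hand,
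$$
\hat\Gamma_{ts}=\varepsilon_t'(I-\Pi_t)D(I-\Pi_s)\varepsilon_s.
$$
The matrix $(I-\Pi_t)D(I-\Pi_s)-D$ has rank at most $2p$ and norm at most $2\|D\|$. The bias of $\hat\Gamma_{ts}$ is therefore $O(p^2/N^2)$. The quadratic-form bound in the proof of Lemma B.1 shows that its standard deviation is $O(\|D\|_F)=O(p/N^{3/2})$. Both are $o(1/N)=o(\nu)$, which proves (B.4).

(iii) By Lemma B.2, $\hat F$ is within $o_p(1)$ of $FO$ for some orthogonal matrix $O$. By Lemma B.3, all such matrices $FO$ lie in a compact subset of the open set $\mathcal F_0$. With probability tending to one, system (8) at $\hat F$ is thus solvable and its minimum-norm solution is bounded.

Apply (B.2) to the columns of $M_{\hat F}$. With (B.5), this gives
$$
B'\tilde YM_{\hat F}=O_p(\delta^2+\nu).
$$
Since $\hat W_k=M_{\hat F}\hat W_kM_{\hat F}$ and $\tilde Y'\tilde Y=X'X+\tilde Y'BB'\tilde Y$,
$$
\hat h_k=\operatorname{tr}(\hat W_k\Omega_*)+O_p(\nu)+O_p\big((\delta^2+\nu)^2\big).
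$$
The errors follow $G$, so $\Omega_*\in\mathcal L$. By (8), the first term is $\hat V_k'\Omega_*\hat u=\hat V_k'\Gamma\hat u$. The last term is $o_p(\nu)$. This proves (B.4). ∎

#### B.2.1 Technical Lemma

**Lemma B.3.** *Let $(\mathbf 1,F)$ have full column rank.*

*(i) If $\Omega\in\mathcal N(F)$ and $F'u=0$, then $\Omega u=FV'\Omega u$.*

*(ii) $F$ is hedgeable if and only if (8) is solvable.*

*(iii) The set $\mathcal F_0$ is open, has null complement, and is invariant under right multiplication by invertible matrices. Hedgeability is constant on $\mathcal F_0$. When it holds, the minimum-norm solution of (8) is continuous there.*

*Proof.* (i) We have $M_F\Omega u=M_F\Omega M_Fu=0$, so $\Omega u$ lies in the column space of $F$. Now use $V'F=I$.

(ii) By (i), the last condition in (7) says that each linear functional $\Omega\mapsto V_k'\Omega u$ on $\mathcal L$ vanishes on $\mathcal N(F)$. This holds exactly when the functional factors through $\Omega\mapsto M_F\Omega M_F$. Equivalently, it equals $\operatorname{tr}(W_k\Omega)$ for a symmetric $W_k=M_FW_kM_F$.

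(iii) In a fixed basis of $\mathcal L$, the coefficients of (8) are rational functions of $F$. Each of the two ranks is therefore maximal on an open set whose complement lies in the zero set of a nonzero polynomial. The system is solvable exactly when the two ranks agree, and the pseudoinverse is continuous on matrices of constant rank.

Replacing $F$ by $FO$, with $O$ invertible, replaces $V$ by $V(O')^{-1}$. Taking the same linear combinations of the $W_k$ gives a bijection between the solutions, and also between the solutions of the homogeneous systems. Both ranks are thus unchanged. ∎

### B.3 Proof of Theorem 4.3

We construct a prior that gives $\Theta_N$ probability tending to one, and under which $S=O_p(1+s)$ uniformly over strategies. This suffices, because an infimum over $\Theta_N$ is at most an average over $\Theta_N$. The symbols $X$ and $D$ are defined afresh in this proof.

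*Step 1: the prior.* Put $q=p-K$ and $\tau=r^2/q$. Let $\Omega_1,\dots,\Omega_m$ be a basis of $\mathcal N(F)$. Write $\Omega_j=\tau_j\mathbf 1\mathbf 1'+\Gamma_j$, where $\Gamma_j$ vanishes at distinct nonadjacent dates. Set
$$
\kappa=c_0\min(\tau,1/N),
$$
with $c_0=0$ for part (i) and a small constant $c_0>0$ for part (ii). Draw $\xi$ uniformly from $[-1,1]^m$ and put
$$
\tau_\xi=\tau+\kappa\sum_j\xi_j\tau_j,\qquad \Gamma_\xi=\kappa\sum_j\xi_j\Gamma_j .
$$
Given $\xi$, draw $a_2\sim N(0,\tau_\xi I_q)$. Independently, draw a $q\times K$ matrix $\Delta$ of independent centered normal entries with variance $N^{-1/2}$.

Let $\tilde Y_t$ have mean $\binom{f_t}{a_2+\Delta f_t}$. This is a model of the form (1), with
$$
R=(I+\Delta'\Delta)^{1/2},\quad B=\binom{I}{\Delta}R^{-1},\quad d=R^{-1}\Delta'a_2,\quad a=\binom{0}{a_2}-Bd,
$$
and factors $Rf_t+d$. Given $\xi$, let the errors be centered Gaussian and independent of $(a_2,\Delta)$, with
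$$
\operatorname{Cov}(\varepsilon_t,\varepsilon_s)=1\{t=s\}I_N+(\Gamma_\xi)_{ts}\Phi_tJ\Phi_s',\qquad J=\operatorname{diag}(0_{K\times K},I_q).
$$
These errors follow $G$. For small $c_0$, we have $\|\Psi-I\|\le Cc_0\le\epsilon$ and $|\tau_\xi/\tau-1|\le\epsilon/2$.

Since $p=o(\sqrt N)$, $\|\Delta\|=o_p(1)$. Also $\|a_2\|^2=q\tau_\xi(1+o_p(1))$ and $\|d\|=o_p(r)$. The model therefore lies in $\Theta_N$ with probability tending to one.

*Step 2: reduction to independent rows.* The cross-sectional regression residuals are independent of $E$ and have a known distribution. Moreover,
$$
\operatorname{Cov}(e_t,e_s)=1\{t=s\}(\Phi_t'\Phi_t)^{-1}+(\Gamma_\xi)_{ts}J.
$$
Choose $c_1>0$ such that $(\Phi_t'\Phi_t)^{-1}\succeq c_1I/N$, and take $c_0$ small enough that $\|\Gamma_\xi\|\le c_1/(2N)$. Then $E$ is distributed as the sum of two independent Gaussian matrices. One has a known distribution. The other has independent rows, the first $K$ with covariance $c_1I/N$ and the last $q$ with covariance $c_1I/N+\Gamma_\xi$.

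An investor can generate the residuals and the first matrix by randomization. It therefore suffices to bound all randomized strategies based on $\tilde Y$ when $E$ is the second matrix.

Let $E_2$ contain its last $q$ rows, and put $X=a_2\mathbf 1'+E_2$. Given $\xi$, the rows of $X$ are independent $N(0,\Omega_\xi)$, where
$$
\Omega_\xi=\Omega_0+\kappa\sum_j\xi_j\Omega_j,\qquad \Omega_0=\tau\mathbf 1\mathbf 1'+c_1I/N.
$$
The last $q$ rows of $\tilde Y$ form the matrix $X+\Delta F'$. Since the columns of $M_F$ and $V$ span $\mathbb R^T$, observing this matrix is equivalent to observing
$$
XM_F\qquad\text{and}\qquad D=\Delta+XV=\Delta+E_2V.
$$
Collect the first $K$ rows of $\tilde Y$ and all randomization in $U$, which is independent of the other variables. Then $w=(w_1',w_2')'$, with $w_1\in\mathbb R^K$, is a function of $\mathcal D=(U,D,XM_F)$.

*Step 3: removing the information in $D$.* Define
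$$
b=RB'w=w_1+D'w_2-V'X'w_2,\qquad Q=\frac{|w_2'a_2|}{\|b\|+\|w_2\|/\sqrt N}.
$$
Here and below, such ratios are zero when $w_2=0$. The numerator of (4) is $w_2'a_2+w'B(\lambda-d)$. By (B.1), $|S|\le C(1+Q)$ on the event $\{\|\Delta\|\le1,\|d\|\le1\}$, whose probability tends to one.

The variable $Q$ is a function of $(U,\xi,a_2,X,D)$. Conditional on the first four components, $D$ is a shift of $\Delta$ by $E_2V$. The total variation distance between these two Gaussian laws is at most $N^{1/4}\|E_2V\|_F$. Its expectation is $O(\sqrt p/N^{1/4})=o(1)$.

In bounding $Q$, we may therefore take $D$ independent of $(U,\xi,a_2,X)$, at a cost of $o(1)$ in every probability. Since $M_F\Omega_\xi M_F$ does not depend on $\xi$, the data $\mathcal D$ are then independent of $\xi$.

*Step 4: Gaussian conditioning.* Let $A$ be the pseudoinverse of $M_F\Omega_0M_F$, and put $v=AX'w_2$. Since $A=M_FAM_F$, the vector $v$ is a function of $\mathcal D$ and satisfies $F'v=0$. Conditioning each row on its observed projection gives
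$$
w_2'a_2=\tau_\xi\mathbf 1'v+n_1,\qquad V'X'w_2=V'\Omega_\xi v+n_2,
$$
where $n_1$ and $n_2$ are centered given $(\mathcal D,\xi)$.

Their conditional second moments are at most $C\|w_2\|^2/N$. Indeed, $Xu_0$ is observed, $a_2=Xu_0-E_2u_0$, and $XV=E_2V$. Each row of $E_2$ has covariance $O(1/N)$, Gaussian conditioning cannot increase this covariance, and the rows remain conditionally independent.

Consequently $Q\le O_p(1)(1+\bar Q)$, where
$$
\bar Q=\frac{\tau|\mathbf 1'v|}{\|\bar b\|+\|w_2\|/\sqrt N},\qquad
\bar b=w_1+D'w_2-V'\Omega_0v-\kappa\sum_j\xi_jV'\Omega_jv .
$$

*Step 5: the cost of learning alpha.* We have $|\mathbf 1'v|\le\|XA\mathbf 1\|\,\|w_2\|$ and
$$
\mathbb E\|XA\mathbf 1\|^2=q\,\mathbf 1'A\mathbf 1=\frac{q\|M_F\mathbf 1\|^2}{\tau\|M_F\mathbf 1\|^2+c_1/N}.
$$
Since $x=Nq\tau$,
$$
\bar Q=O_p\left(\tau\sqrt{\frac{Nq}{\tau+1/N}}\right)=O_p\left(\frac{x}{\sqrt{x+q}}\right)=O_p(s_1). \tag{B.6}
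$$
This holds for both choices of $c_0$ and proves part (i).

*Step 6: the cost of learning the hedge.* Suppose that $F$ is not hedgeable. Then $m\ge1$, since otherwise $u_0$ would satisfy (7). By Lemma B.3(i), every $v$ with $F'v=0$ and $V'\Omega_jv=0$ for all $j$ has $\mathbf 1'v=0$. As the dimension is fixed, it follows that
$$
|\mathbf 1'v|\le C\max_j\|V'\Omega_jv\|\qquad\text{whenever }F'v=0.
$$
Let $j^*$ be a maximizing index, chosen as a function of $\mathcal D$. If the maximum is zero, then $\bar Q=0$. Otherwise, conditional on $\mathcal D$ and $(\xi_j)_{j\ne j^*}$, the vector $\bar b$ is uniform on a segment of length $2\kappa\|V'\Omega_{j^*}v\|$. Hence, for $y\ge1$,
$$
P\big\{\|\bar b\|<\kappa\|V'\Omega_{j^*}v\|/y\big\}\le1/y .
$$
Thus $\bar Q=O_p(\tau/\kappa)=O_p(1+x/p)$. Combining this with (B.6) and $s_1\le\sqrt x$ gives
$$
\bar Q=O_p\big(1+\min\{\sqrt x,\,x/p\}\big)=O_p(1+s_2).
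$$
None of the tail bounds above depends on the strategy. This proves part (ii). ∎

### B.4 Proof of Theorem 4.4

(i) Put $d=T-K$ and $m=d(d+1)/2$. We pass to the Gale dual of $F$. Let $g_1',\dots,g_T'$ be the rows of a $T\times d$ matrix whose columns span the null space of $F'$, and put $g_0=-\sum_{t=1}^Tg_t$.

A matrix $\Omega=\gamma_0\mathbf 1\mathbf 1'+\operatorname{diag}(\gamma_1,\dots,\gamma_T)$ belongs to $\mathcal N(F)$ exactly when
$$
\sum_{t=0}^T\gamma_tg_tg_t'=0. \tag{B.7}
$$
A vector $u$ with $F'u=0$ has entries $u_t=g_t'y$ for some $y\in\mathbb R^d$. It satisfies $\mathbf 1'u=-g_0'y$ and $(\Omega u)_t=\gamma_tg_t'y-\gamma_0g_0'y$. Thus $F$ is hedgeable if and only if there is a $y$ such that
$$
g_0'y\ne0,\qquad \gamma_0g_0'y=\gamma_1g_1'y=\dots=\gamma_Tg_T'y\quad\text{for every solution of (B.7)}. \tag{B.8}
$$

We claim that, for some $F\in\mathcal F_0$, any $\min(m,T+1)$ of the matrices $g_tg_t'$ are linearly independent. Choose $T+1$ vectors successively so that they have this property and any $d$ of them are linearly independent. Each choice excludes only finitely many proper algebraic sets, because the matrices $gg'$ span the $m$-dimensional space of symmetric matrices.

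Each chosen vector lies in the span of the others, so there is a linear relation among them with no zero coefficient. After rescaling, their sum is zero, and they arise from some $F$ of rank $K$. The independence property is open in $F$ and $\mathcal F_0$ is dense, which proves the claim. By Lemma B.3(iii), it suffices to decide (B.8) at such a point of $\mathcal F_0$.

*Case $T<m$.* This inequality is equivalent to $(T-K)^2>T+K$. Equation (B.7) has only the zero solution, and $g_0\ne0$. Hence (B.8) holds.

*Case $T>m$.* There is a solution of (B.7) supported on $\{0,\dots,m\}$ with $\gamma_0\ne0$. It has $\gamma_T=0$, so (B.8) fails.

*Case $T=m$.* Equation (B.7) has a unique nonzero solution up to scale, and none of its coefficients vanishes. Define
$$
\mathcal R=\Big\{\beta\in\mathbb R^{T+1}:\sum_{t=0}^T\beta_tg_t=0\Big\},\qquad \mathcal R_0=\big\{(\gamma_tg_t'y)_{t=0}^T:y\in\mathbb R^d\big\}.
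$$
Then $\dim\mathcal R=K+1$ and $\dim\mathcal R_0=d$, and (B.7) gives $\mathcal R_0\subseteq\mathcal R$. The vector of ones lies in $\mathcal R$, and (B.8) says that it lies in $\mathcal R_0$. Hence $F$ is hedgeable if $d=K+1$.

Conversely, suppose that $(G,K)$ is hedgeable. For $\beta\in\mathcal R$ near the vector of ones, the matrix with rows $f_t'/\beta_t$ remains in $\mathcal F_0$. Its dual vectors are $\beta_tg_t$ for $0\le t\le T$, and their quadratic relation has coefficients $\gamma_t/\beta_t^2$. Condition (B.8) for this matrix says that $\beta\in\mathcal R_0$. Thus $\mathcal R_0$ contains an open subset of $\mathcal R$, and $d=K+1$.

Since $T=m$ means $K=d(d-1)/2$, the equation $d=K+1$ with $K\ge1$ holds only for $d=2$. This is the case $(K,T)=(1,3)$.

(ii) Let $u\ne0$ satisfy $F'u=0$, and let $F_1$ be the first column of $F$. Then $\Omega=F_1u'+uF_1'$ belongs to $\mathcal N(F)$, and $\Omega u=\|u\|^2F_1\ne0$. Hence (7) fails.

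(iii) For almost every $F$, the rows of $(\mathbf 1,F)$ indexed by either set form an invertible matrix. Choose $u$ supported on the first set with $\mathbf 1'u=1$ and $F'u=0$. Choose a $T\times K$ matrix $V_*$ supported on the second set with $\mathbf 1'V_*=0$ and $F'V_*=I$. Since no edge joins the two sets, $V_*'\Omega u=0$ for all $\Omega\in\mathcal L$. For $\Omega\in\mathcal N(F)$, Lemma B.3(i) places $\Omega u$ in the column space of $F$. Therefore $\Omega u=FV_*'\Omega u=0$, which is (7). ∎
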